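# Testing the Bartik Instrument When Shocks Are Randomized: A Characterization of the Valid Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether a valid shift-share (Bartik) instrument $B$ must satisfy the restriction $\mathbb E[U\mid B]=0$ that Goff, Kédagni and Wu (2024) test and reject. Shares may be endogenous. Shocks are either a random permutation of finitely many values, or i.i.d. with all moments finite and no bound on their number. We determine the continuous, polynomially bounded functions of $B$ that are valid instruments for all such shares. If the shocks are skewed, only affine functions are valid. If their first nonzero odd central moment has order $q$, the valid functions are, up to a constant, the odd polynomials of degree below $q$ in the centered instrument. If the shocks are symmetric, they are the odd functions, again up to a constant. With skewed shocks, the only moment equalities that randomization imposes on the mean-zero error and the instrument are those of the reverse regression, $\mathbb E[B\mid U]=\mathbb E[B]$. For many i.i.d. shocks, none of them dominant, we give a test of this restriction whose critical value depends on the shares only through one Herfindahl index.

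**Keywords:** Shift-share instruments, separable models, testable implications, overidentification, skewness.

## 1 Introduction

A linear instrumental variable (IV) model with one instrument is usually called just identified. Goff, Kédagni and Wu (2024, henceforth GKW) stress that it can nevertheless be refuted once the instrument takes three values. Mean independence of the error makes every function of the instrument another instrument. They turn this into a nonparametric test, apply it to the Bartik instrument of Card (2009), and reject.

A Bartik instrument is a weighted average of shocks, with weights given by local exposure shares. One leading justification treats the shocks as randomly assigned and lets the shares be endogenous. Would an instrument that is valid in this sense pass the test? If not, how much of the tested restriction does randomization deliver?

We answer these questions for two assignment schemes. The first permutes a fixed list of shocks. The second draws an unbounded number of i.i.d. shocks with all moments finite, from a law that is symmetric or has a nonzero odd central moment. In both, the answer depends only on the order $q$ of the first nonzero odd central moment. Among continuous functions of polynomial growth, there are exactly $(q-1)/2$ linearly independent valid instruments besides the constant. Skewed shocks leave one, the Bartik instrument itself. Symmetric shocks leave all odd functions.

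When the shocks are skewed and the shares vary enough, the function $\mathbb E[U\mid B=\cdot\,]$ can therefore approximate any shape allowed by the IV normal equations. For i.i.d. shocks, this last result also assumes a density. The model can still be tested, but the regression has to be run in the other direction, from the error to the instrument.

The shock-based view is due to Adão, Kolesár and Morales (2019) and Borusyak, Hull and Jaravel (2022). Goldsmith-Pinkham, Sorkin and Swift (2020) develop the view based on exogenous shares. Two papers are closest to ours. Borusyak and Hull (2023) show that a function of randomized shocks is generally confounded by its expectation given exposure, and they remove the bias by recentering. Hahn, Kuersteiner, Santos and Willigrod (2024) construct overidentification tests under both views. Under the shock view, their moments multiply the instrument by nonlinear functions of the error. Thus neither the failure of some nonlinear instruments nor the validity of the reverse restriction is new. Our contribution is the converse, a complete list of the moment equalities that hold without recentering. We know of no earlier result of this kind.

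The main difficulty lies in the i.i.d. case. Since the shares sum to one, an average of many shocks collapses to a point, and Taylor expansions there say nothing about a function that is not analytic. We use Chebyshev polynomials to combine the laws of such averages into a displacement of fixed size. The link between random walks and Chebyshev polynomials goes back to Carne (1985). A Mellin transform then carries the local conclusion to the whole support.

Section 2 derives the testable implications. Section 3 gives a testing procedure, Section 4 returns to the application in GKW, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Testable Implications of Randomized Shocks

### 2.1 Linear IV Model with a Bartik Instrument

Consider the model

$$
Y=\beta_0+\beta_1X+U,\qquad B=\sum_k S_kg_k, \tag{1}
$$

where the shares $S_k$ are nonnegative and sum to one, and $g=(g_k)$ is the vector of shocks. The restriction tested by GKW is

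$$
\theta(b)\equiv\mathbb E[U\mid B=b]=0. \tag{2}
$$

**Assumption 1 (Randomized shocks).** $g$ is independent of $(S,U)$, and $\mathbb E[U]=0$.

The dependence between $S$ and $U$ is unrestricted. Holding the law of $g$ fixed, we call a law of $(S,U)$ with $\mathbb E[U]=0$ a *design*. We take $U$ bounded, so that the expectations below exist. If the shocks have a common mean $\mu$, then $\mathbb E[B\mid S,U]=\mu$. Hence $\operatorname{Cov}(B,U)=0$, and IV identifies $(\beta_0,\beta_1)$ whenever $\operatorname{Cov}(X,B)\ne0$.

**Example 1.** Let the shocks be i.i.d. standard normal. Half of the units are exposed to a single shock and have $U=-1$. The others are equally exposed to four shocks and have $U=1$. Bayes' rule gives

$$
\theta(b)=\frac{2e^{-3b^2/2}-1}{2e^{-3b^2/2}+1},
$$

which equals $1/3$ at zero and tends to $-1$ in both tails. Let $X=B+U$, and give each unit its own shocks so that the sample is i.i.d. The IV estimator is consistent, yet any consistent test of (2) rejects with probability tending to one. Diversification does not help: replacing one and four shocks by $N$ and $4N$ only rescales $b$.

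We study two ways of assigning the shocks. Let $\Delta$ denote the set of possible share vectors.

**Assumption 2 (Assignment scheme).** One of the following holds.

- **(P)** There are $K\ge2$ shocks, and $g$ is a uniformly random permutation of $K$ fixed numbers, not all equal. $\Delta$ is the unit simplex in $\mathbb R^K$.
- **(I)** The shocks $g_1,g_2,\dots$ are i.i.d. and nondegenerate, with all moments finite. Their law is symmetric about its mean or has a nonzero odd central moment. $\Delta$ consists of all share vectors with finitely many nonzero entries.

The condition on odd moments in (I) holds automatically for any law determined by its moments. It also holds for the lognormal law.

Write $\mu=\mathbb E[g_1]$, and let $\mathcal B$ be the open interval between the endpoints of the support of $g_1$. Define

$$
q=\min\{j\text{ odd}:\mathbb E[(g_1-\mu)^j]\ne0\},
$$

with $q=\infty$ for symmetric shocks. The shocks are *skewed* if $q=3$. Let $\mathcal O_q$ be the space of odd polynomials of degree less than $q$ when $q<\infty$, and the space of all odd functions when $q=\infty$.

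### 2.2 Valid Functions of the Instrument

Call a Borel function $\phi$ of polynomial growth *valid* if $\mathbb E[U\phi(B)]=0$ in every design. If (2) held in every design, all such functions would be valid. For a fixed vector $s$, write $B_s=\sum_ks_kg_k$. The following lemma is the observation behind the recentering of Borusyak and Hull (2023).

**Lemma 1.** *The function $\phi$ is valid if and only if $s\mapsto\mathbb E[\phi(B_s)]$ is constant on $\Delta$.*

*Proof.* Sufficiency follows by conditioning on $(S,U)$. For necessity, let $(S,U)$ equal $(s,1)$ or $(s',-1)$ with equal probabilities. ∎

Our main result solves this functional equation.

**Theorem 1 (Valid instruments).** *Under Assumptions 1 and 2, a continuous function $\phi$ of polynomial growth is valid if and only if*

$$
\phi(b)=c_0+o(b-\mu)\quad\text{for all }b\in\mathcal B, \tag{3}
$$

*for some constant $c_0$ and some $o\in\mathcal O_q$. In particular, with skewed shocks only affine functions are valid. Under (I), if the shocks have a density, the same holds for Borel functions of polynomial growth, with (3) holding almost everywhere.*

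*Proof.* See Appendix A. ∎

The function $\phi$ may be tailored to the law of the shocks. Even a researcher who knows that law exactly cannot extract a second instrument from $B$ alone when the shocks are skewed.

The theorem also determines the moment equalities that are nonlinear in the error.

**Corollary 1 (All moment equalities).** *Under Assumptions 1 and 2, let $\Psi$ be continuous on $\mathbb R^2$ with polynomial growth. Then $\mathbb E[\Psi(U,B)]=0$ in every design if and only if there are a constant $\lambda$ and functions $o_u\in\mathcal O_q$ such that*

$$
\Psi(u,b)=\lambda u+o_u(b-\mu)\quad\text{on }\mathbb R\times\mathcal B.
$$

*Proof.* See Appendix B. ∎

With skewed shocks, $\Psi(u,b)=\lambda u+a(u)(b-\mu)$. Every such equality then follows from $\mathbb E[U]=0$ and

$$
\mathbb E[B\mid U]=\mu. \tag{4}
$$

This is (2) with the roles of the instrument and the error exchanged.

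**Remark 1.** Under (I), Theorem 1 is unchanged if every share is required to be at most some $\delta>0$. To see this, apply it to the averages of disjoint blocks of $N\ge1/\delta$ shocks, which have the same $\mu$, $\mathcal B$ and $q$. Under either scheme, the theorem also holds for shares that sum to at most one, provided the shocks are demeaned. Necessity is immediate, and the proof of sufficiency does not use the sum of the shares.

**Remark 2.** The homoskedasticity test of GKW is affected in the same way. Let $U=\pm1$ with equal probabilities when $S=s$, and $U=0$ when $S=s'$. These designs show that $\operatorname{Cov}(U^2,\phi(B))$ vanishes in every design only if $\phi$ is valid.

**Remark 3.** Some moment condition is needed in (I). For asymmetric, strictly stable shocks of index in $(1,2)$, $B_s$ is distributed as a positive multiple of $g_1$. Hence $1\{b>0\}$ is valid.

The number of shocks also matters. Let $g_1$ equal $G_+$ with probability $\pi$ and $-G_-$ otherwise, where $\log G_+$ and $\log G_-$ are independent centered normals with different variances. Choose $\pi$ so that $\mu=0$. Then $q=3$. Since $\log(G_+/G_-)$ is symmetric, $\mathbb P(B_s>0)=\pi^2+\pi(1-\pi)=\pi$ for every $s$ with at most two nonzero entries.

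### 2.3 Sharpness

We now fix the distribution of the shares and ask which functions $\theta$ a design can produce.

**Assumption 3 (Rich shares).** Under (P), $S$ has a positive density on $\Delta$. Under (I), the shocks have a density and $S$ has full support in $\Delta$ for the $\ell^1$ distance.

Put $p=q$ if $q<\infty$, and $p=1$ otherwise. Let $\mathcal L$ be the space of functions $\theta$ with finite norm $\mathbb E[|\theta(B)|(1+|B|)^p]$.

**Theorem 2 (Attainable regression functions).** *Suppose Assumptions 1–3 hold, and fix the law of $S$. The closure in $\mathcal L$ of the set of functions $\mathbb E[U\mid B=\cdot\,]$ generated by designs consists of all $\theta\in\mathcal L$ such that $\mathbb E[\theta(B)]=0$ and*

1. *$\mathbb E[\theta(B)(B-\mu)^j]=0$ for all odd $j<q$, if $q<\infty$;*
2. *$\theta$ is symmetric about $\mu$, if $q=\infty$.*

*Proof.* See Appendix B. ∎

When $q=3$, the only conditions are $\mathbb E[\theta(B)]=\mathbb E[B\theta(B)]=0$. The population IV residual satisfies both by construction, whether or not the model is true. So whichever member of $\mathcal L$ its regression on $B$ turns out to be, a correctly specified model with randomized shocks comes arbitrarily close to it. In this sense a continuous Bartik instrument resembles the binary instrument in GKW, for which their implication holds automatically.

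The theorem concerns the conditional mean only. A close approximation may require errors with a large variance, and we do not claim that the joint law of $(U,B)$ is free of inequality restrictions.

### 2.4 Shocks without Moments

Outside Assumption 2, one family of i.i.d. shocks does deliver (2). The next result restates a classical property of the Cauchy law (see Feller, 1971, Chapter VI).

**Proposition 1.** *Let Assumption 1 hold with nondegenerate i.i.d. shocks and $\Delta$ as in (I), but with no moment condition. Then (2) holds in every design if and only if the shocks are Cauchy. In that case $B$ is independent of $(S,U)$.*

*Proof.* Let $\psi$ be the characteristic function of $g_1$. If (2) always holds, Lemma 1 applied to sines and cosines gives $\psi(t)=\psi(t/n)^n$ for all $n$. So $\psi$ has no zeros, and its continuous logarithm satisfies $\ell(nt)=n\ell(t)$. Thus $\ell(t)=t\ell(1)$ for $t>0$, which is the Cauchy form. Conversely, for Cauchy shocks every $B_s$ has the law of $g_1$. ∎

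## 3 Testing Procedure

Restriction (4) is refutable from $(Y,X,B)$. For instance, if $X=B$ is standard normal and $Y=B^3$, then for every $\beta$ a large value of $Y-\beta X$ implies a large value of $B$.

A test must allow for the dependence created by common shocks. Hahn et al. (2024) and Alvarez, Ferman and Oliveira (2022) handle this dependence with the matrix of shares. For a supremum test of (4), one summary of that matrix is enough.

Consider $n$ units with shares $s_{ik}$ in $K_n$ shocks. Define

$$
\bar s_k=\frac1n\sum_{i=1}^ns_{ik},\qquad H_n=\sum_k\bar s_k^2.
$$

The number $1/H_n$ is the effective number of shocks of Borusyak, Hull and Jaravel (2022). Let $\hat\sigma$ be the sample standard deviation of the shocks, and let

$$
D_n=\inf_{\beta,\,m}\ \sup_t\ \left|\frac1n\sum_{i=1}^n(B_i-m)\,1\{Y_i-\beta X_i\le t\}\right|.
$$

**Theorem 3 (Size).** *Let (1) hold for every unit. Treat the shares and errors as fixed, and let the shocks be i.i.d. from a fixed nondegenerate law with a finite fourth moment. If $\max_k\bar s_k^2/H_n\to0$, then*

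$$
\limsup_{n\to\infty}\ \mathbb P\left(D_n>z_{1-\alpha/4}\,\hat\sigma\sqrt{H_n}\right)\le\alpha,
$$

*where $z_{1-\alpha/4}$ is the standard normal quantile.*

*Proof.* See Appendix C. ∎

No assumption is made on the first stage, so the instrument may be weak. The condition on the shares implies $H_n\to0$. The test therefore rejects with probability tending to one whenever $D_n$ stays bounded away from zero. It can be conservative, because it minimizes over $(\beta,m)$ and guards against the least favorable share matrix.

**Remark 4.** The expectations in Section 2 average over the shocks, whereas a cross section contains one draw of them. The difference vanishes as $H_n\to0$. Let the shocks be i.i.d. with variance $\sigma^2$, let $|U_i|\le1$, and let $\phi$ be 1-Lipschitz. Replacing $g_k$ by an independent copy $g_k'$ changes $n^{-1}\sum_iU_i\phi(B_i)$ by at most $\bar s_k|g_k-g_k'|$. By Efron and Stein (1981), the variance is at most half the sum of the mean squared changes, hence at most $\sigma^2H_n$. Violations of (2) are thus not averaged away in large samples.

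## 4 The Bartik Instrument in Card (2009)

GKW suggest that their rejection may reflect persistent local demand shocks, which would make past settlement shares endogenous. Whether this invalidates the instrument depends on how it is justified.

If the justification is $\mathbb E[U\mid S]=0$, with the shocks held fixed, then (2) follows. The rejection is evidence against that model.

Suppose instead that the demeaned shocks of the 38 origin groups are regarded as randomly permuted. Then $q$ is computed from the realized shocks, and it equals three unless their sample skewness is exactly zero. By Theorem 1 and Remark 1, randomization guarantees none of the overidentifying moments $\mathbb E[U\phi(B)]=0$ with $\phi$ continuous and nonlinear. It also does not guarantee the independence of $B$ and $U$ used in GKW's nonparametric alternative. We have not reanalyzed the data, and we do not claim that these shocks are random.

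## 5 Summary and Discussion

For permuted shocks, and for an unbounded number of i.i.d. shocks satisfying (I), we have found every continuous, polynomially bounded moment equality that randomization imposes on the error and the Bartik instrument. With skewed shocks, the overidentifying equalities all come from $\mathbb E[B\mid U]=\mu$.

The same count applies to nonlinear separable models $Y=m(X,\beta)+U$. Functions of $B$ supply only $(q+1)/2$ moments of the form $\mathbb E[U\phi(B)]=0$, including the one for the intercept. With skewed shocks, this is too few for the three parameters of a Box–Cox model.

We leave two questions open: whether some fixed number of i.i.d. shocks suffices in Theorem 1, and which inequalities complete the equalities of Corollary 1.

## References

Adão, R., M. Kolesár, and E. Morales (2019). Shift-share designs: Theory and inference. *Quarterly Journal of Economics* 134, 1949–2010.

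Alvarez, L., B. Ferman, and R. Oliveira (2022). Randomization inference tests for shift-share designs. arXiv:2206.00999.

Borusyak, K., and P. Hull (2023). Nonrandom exposure to exogenous shocks. *Econometrica* 91, 2155–2185.

Borusyak, K., P. Hull, and X. Jaravel (2022). Quasi-experimental shift-share research designs. *Review of Economic Studies* 89, 181–213.

Card, D. (2009). Immigration and inequality. *American Economic Review* 99(2), 1–21.

Carne, T. K. (1985). A transmutation formula for Markov chains. *Bulletin des Sciences Mathématiques* 109, 399–405.

Efron, B., and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9, 586–596.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Goff, L., D. Kédagni, and H. Wu (2024). Testing identifying assumptions in parametric separable models: A conditional moment inequality approach. arXiv:2410.12098.

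Goldsmith-Pinkham, P., I. Sorkin, and H. Swift (2020). Bartik instruments: What, when, why, and how. *American Economic Review* 110, 2586–2624.

Hahn, J., G. Kuersteiner, A. Santos, and D. Willigrod (2024). Overidentification in shift-share designs. arXiv:2404.17049.

Kagan, A. M., Yu. V. Linnik, and C. R. Rao (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Mikusiński, J. (1959). *Operational Calculus*. Pergamon.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

## Appendix A: Proof of Theorem 1

Since the shares sum to one, we may take $\mu=0$ throughout the appendices. Write $\mathcal B=(\underline b,\bar b)$, so that $\underline b<0<\bar b$.

### A.1 Sufficiency

Each $B_s$ lies in the closure of $\mathcal B$, to which (3) extends by continuity. It is enough to show that $\mathbb E[o(B_s)]=0$.

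If $q=\infty$, then $g$ and $-g$ have the same law, and the claim follows. Otherwise let $j<q$ be odd. We show that every monomial of degree $j$ in the shocks has mean zero.

Under (I), this mean is a product of moments, one of which has odd order below $q$. Under (P), it is a homogeneous symmetric polynomial of degree $j$ in the $K$ fixed values. It is therefore a linear combination of products of power sums of total degree $j$. Each product contains an odd power sum of order below $q$, which is zero.

### A.2 Necessity under (P)

For use in Theorem 2, we assume only that $\phi$ is Borel and bounded on $\mathcal B$, and that $\mathbb E[\phi(B_s)]$ is constant for almost every $s$. We prove (3) almost everywhere. The first step is the differentiation argument familiar from the Darmois–Skitovich theorem (see Kagan, Linnik and Rao, 1973).

If $q=\infty$, replace $\phi$ by its even part. Let $\mathbb V=\{w\in\mathbb R^K:\sum_kw_k=0\}$, and write $s=K^{-1}\mathbf 1+w$ with $w\in\mathbb V$. Then $B_s=w\cdot g$.

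The distinct values $v$ of $g$ are equally likely, lie in $\mathbb V$, and have the same length. Two of them are parallel only if they are opposite, which happens only if $q=\infty$. In that case keep one from each opposite pair. In both cases we obtain pairwise nonparallel vectors such that

$$
\sum_v\phi(w\cdot v)=\text{constant}
$$

almost everywhere on the open set $\{w\in\mathbb V:\min_kw_k>-1/K\}$.

Fix one vector $v_0$. For each other $v$, choose a direction in $\mathbb V$ orthogonal to $v$ but not to $v_0$. Differentiate in all these directions, in the sense of distributions. Only the term in $v_0$ survives. As $w\cdot v_0$ ranges over $\mathcal B$, some derivative of $\phi$ vanishes there. So $\phi(b)=\sum_j\phi_jb^j$ is a polynomial on $\mathcal B$.

Separating homogeneous parts gives $\phi_j\mathbb E[(w\cdot g)^j]=0$ for all $j\ge1$ and $w\in\mathbb V$. Since $\sum_kg_k=0$, this holds for all $w\in\mathbb R^K$. If $\phi_j\ne0$, every homogeneous polynomial of degree $j$ in $g$ therefore has mean zero. For even $j$, this fails for $(\sum_kg_k^2)^{j/2}$. For odd $j\ge q$, it fails for $(\sum_kg_k^2)^{(j-q)/2}\sum_kg_k^q$. Both are nonzero constants. This proves (3).

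### A.3 Auxiliary Results under (I)

For $r>0$, call $f$ *$r$-null* if it is continuous, has polynomial growth, and satisfies $\mathbb E[f(B_s)]=0$ for every finitely supported $s\ge0$ with $\sum_ks_k\le r$. Appending one entry to $s$ gives the following property:

$$
\text{if $f$ is $r$-null and $0\le t<r$, then $x\mapsto\mathbb E[f(x+tg_1)]$ is $(r-t)$-null.} \tag{5}
$$

**Lemma 2.** *There is a constant $c>0$, depending only on the law of the shocks, such that every $r$-null function is odd on $(-cr,cr)$.*

*Proof.* Let $f$ be $r$-null. Put $\xi_k=\tau_kg_k$, where the $\tau_k$ are i.i.d. uniform on $(0,1)$ and independent of $g$. Let $\chi$ be the characteristic function of $\xi_1$, and let $\nu^2=\mathbb E[\xi_1^2]$. All derivatives of $\chi$ are bounded. The law of $\xi_1$ has a nonzero absolutely continuous part, so

$$
\sup_{|u|\ge u_0}|\chi(u)|<1\quad\text{for every }u_0>0. \tag{6}
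$$

*Step 1: a smoothing variable.* Let $W=\sum_{k\ge1}k^{-2}\xi_k'$, where $\xi'$ is an independent copy of $\xi$. The series converges in $L^j$ for every finite $j$, and $W$ has characteristic function $\prod_k\chi(t/k^2)$. By (6), this is $O(e^{-\gamma\sqrt{|t|}})$ for some $\gamma>0$. Its derivatives are bounded because $W$ has all moments. The inequality

$$
|F'(t)|\le 2h^{-1}\sup_{[t,t+h]}|F|+h\sup|F''|,
$$

with $h=|t|^{-N}$ and $N$ arbitrary, shows inductively that they all decay faster than any power. Thus $W$ has a density in the Schwartz space.

Condition on the uniform variables, truncate the series for $W$, and pass to the limit by uniform integrability. Since $\sum_kk^{-2}<2$, we obtain

$$
\mathbb E\big[f\big(a(\xi_1+\dots+\xi_j)+\eta W\big)\big]=0\quad\text{whenever }a,\eta\ge0,\ aj+2\eta\le r. \tag{7}
$$

*Step 2: damped Chebyshev polynomials.* Write $1-\chi(u)=u^2\zeta(u)$, where $\zeta$ is smooth and $\zeta(0)=\nu^2/2$. Near zero define the smooth complex-valued function

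$$
\omega(u)=2\arcsin\big(u\sqrt{\zeta(u)/2}\big).
$$

Then $\chi=\cos\omega$ and $\omega(u)=\nu u+O(u^2)$. Choose $u_0>0$ and $C$ such that

$$
|\operatorname{Im}\omega(u)|\le Cu^2,\qquad|\chi(u)|\le e^{-\nu^2u^2/4}\qquad\text{for }|u|\le u_0.
$$

Let $\kappa<1$ be the supremum in (6), and fix $\kappa'\in(\kappa,1)$. Choose an integer $L\ge4C/\nu^2$ with $3(\kappa')^L\le1$. Let $T_n$ be the Chebyshev polynomial defined by $T_n(\cos\omega)=\cos n\omega$, and put

$$
P_n(z)=z^{Ln}T_n(z).
$$

We claim that for each $j\ge0$ there is a constant $C_j$, independent of $n$, such that

$$
\sup_u\left|\frac{d^j}{du^j}P_n(\chi(u))\right|\le C_jn^j. \tag{8}
$$

For $|u|\le u_0$, we have $P_n(\chi)=\tfrac12(A_+^n+A_-^n)$ with $A_\pm=e^{\pm i\omega}\chi^L$. These functions are smooth, and $|A_\pm|\le1$ by the choice of $L$. This gives (8) on that interval.

For $|z|\le1$, the recurrence $T_{n+1}=2zT_n-T_{n-1}$ gives $|T_n(z)|\le3^n$. Hence $|P_n|\le1$ on the disc $|z|\le\kappa'$. Cauchy's estimates bound each derivative of $P_n$ on $|z|\le\kappa$, uniformly in $n$. The chain rule gives (8) for $|u|\ge u_0$.

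*Step 3: the limit.* Fix $\varepsilon,\eta>0$ with $(L+1)\varepsilon+2\eta\le r$, and let $h_n(t)=P_n(\chi(\varepsilon t/n))$. Since $A_\pm(0)=1$ and $A_\pm'(0)=\pm i\nu$, we have $h_n(t)\to\cos(\nu\varepsilon t)$ for each $t$. By (8), each derivative of $h_n$ is bounded uniformly in $n$ and $t$. By the Arzelà–Ascoli theorem, the convergence is locally uniform together with all derivatives.

Let $k$ be the density of $\eta W$, with characteristic function $\hat k$. It follows that $h_n\hat k\to\cos(\nu\varepsilon\,\cdot)\,\hat k$ in the Schwartz space. The inverse Fourier transforms $k_n$ therefore converge in the Schwartz space to

$$
\tfrac12\big[k(\cdot-\nu\varepsilon)+k(\cdot+\nu\varepsilon)\big].
$$

The polynomial $P_n$ has degree $(L+1)n$. So $k_n$ is a linear combination of the densities of $(\varepsilon/n)(\xi_1+\dots+\xi_j)+\eta W$ with $j\le(L+1)n$. By (7), $\int fk_n=0$. Since $f$ has polynomial growth, we may pass to the limit:

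$$
\mathbb E[f(\nu\varepsilon+\eta W)]+\mathbb E[f(-\nu\varepsilon+\eta W)]=0.
$$

Letting $\eta\downarrow0$ proves the lemma with $c=\nu/(L+1)$. ∎

**Lemma 3.** *If $q<\infty$, every $r$-null function agrees on $(-cr,cr)$ with a member of $\mathcal O_q$.*

*Proof.* Let $f$ be $r$-null, and let $\rho$ be an even smooth function with compact support in $(-cr,cr)$. Define $R(y)=\int\rho(x)f(x+y)\,dx$. This function is smooth, and its derivatives have polynomial growth.

For small $t>0$, (5) and Lemma 2 show that $x\mapsto\mathbb E[f(x+tg_1)]$ is odd on the support of $\rho$. Therefore

$$
0=\mathbb E[R(tg_1)]=\sum_{j=0}^q\frac{t^j}{j!}\,\mathbb E[g_1^j]\,R^{(j)}(0)+O(t^{q+1}).
$$

For even $j$, $R^{(j)}(0)=\int\rho^{(j)}f=0$ because $f$ is odd on $(-cr,cr)$. For odd $j<q$, the moment vanishes. Hence $R^{(q)}(0)=0$, that is, $\int\rho^{(q)}f=0$.

The same equality holds for odd $\rho$, since $\rho^{(q)}$ is then even. So the $q$th distributional derivative of $f$ vanishes on $(-cr,cr)$. There $f$ is a polynomial of degree below $q$, and it is odd by Lemma 2. ∎

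The last lemma is a form of the classical theorem on bounded moments (see Mikusiński, 1959). We include the proof, which uses Phragmén's discontinuous factor.

**Lemma 4.** *Let $f$ be continuous on $(0,\infty)$, vanish near zero, and have polynomial growth. If $\int_0^\infty f(y)y^{-z-1}dy=O(a^{-z})$ as $z\to+\infty$ for some $a>0$, then $f=0$ on $(0,a)$.*

*Proof.* The integral over $(a,\infty)$ is $O(a^{-z})$. Hence $|\int_0^af(y)(a/y)^z\,dy/y|\le C$ for all large $z$. For $0<a'<a$, expanding the exponential gives

$$
\left|\int_0^af(y)\big(1-e^{-(a'/y)^z}\big)\frac{dy}y\right|\le C\sum_{j\ge1}\frac{(a'/a)^{jz}}{j!}.
$$

As $z\to\infty$, the right side tends to zero and the integral tends to $\int_0^{a'}f(y)\,dy/y$. Differentiating in $a'$ proves the claim. ∎

### A.4 Necessity under (I)

Let $\phi$ be continuous and valid. Subtract a constant so that $\mathbb E[\phi(B_s)]=0$ on $\Delta$. Given $s$ with sum below one, spread the remaining mass equally over $N$ new shocks. Their contribution tends to zero in probability, and each of its moments is bounded in $N$. Letting $N\to\infty$ shows that $\phi$ is 1-null.

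We use the following identity. Let $f$ be continuous, vanish near zero, and have polynomial growth. Define

$$
F_\pm(z)=\int_0^\infty f(\pm y)y^{-z-1}dy,\qquad M_\pm(z)=\mathbb E[\max(\pm g_1,0)^z]>0.
$$

If $\mathbb E[f(tg_1)]=0$ for $0\le t\le r$, then Fubini's theorem gives, as $z\to+\infty$,

$$
F_+(z)M_+(z)+F_-(z)M_-(z)=\int_r^\infty\mathbb E[f(tg_1)]\,t^{-z-1}dt=O(r^{-z}). \tag{9}
$$

Note also that $M_+(z)\ge\mathbb P(g_1>b)\,b^z$, and that this probability is positive for $0<b<\bar b$.

*Case $q=\infty$.* Let $f$ be the even part of $\phi$. It is 1-null, and it vanishes near zero by Lemma 2. Since $F_+=F_-$ and $M_+=M_-$, (9) gives $F_+(z)=O(b^{-z})$ for every $b\in(0,\bar b)$. Lemma 4 yields $f=0$ on $\mathcal B$, which is (3).

*Case $q<\infty$.* Subtract from $\phi$ the polynomial given by Lemma 3, which is 1-null by Section A.1. Now $\phi$ is 1-null and vanishes on $(-c,c)$. We show that it vanishes on $\mathcal B$.

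Fix $r\in(0,1)$ and put $\delta=c(1-r)/2$. Let $\rho$ be smooth with compact support in $(-\delta,\delta)$, and set $f=\phi*\rho^{(q)}$. Both $f$ and $f'$ vanish near zero and have polynomial growth.

For $0\le t\le r$, (5) and Lemma 3 show that $x\mapsto\mathbb E[\phi(x+tg_1)]$ is a polynomial of degree below $q$ on $(-2\delta,2\delta)$. Hence $\mathbb E[f(x+tg_1)]=0$ for $|x|<\delta$. In particular,

$$
\mathbb E[f(tg_1)]=\mathbb E[f'(tg_1)]=0\qquad\text{for }0\le t\le r.
$$

Apply (9) to $f$ at $z$, and to $f'$ at $z-1$. Integration by parts gives $\int_0^\infty f'(\pm y)y^{-z}dy=\pm zF_\pm(z)$. Therefore

$$
\begin{aligned}
F_+(z)M_+(z)+F_-(z)M_-(z)&=E_1(z),\\
F_+(z)M_+(z-1)-F_-(z)M_-(z-1)&=E_2(z),
\end{aligned}
$$

where $E_1$ and $E_2$ are $O(r^{-z})$. Solving this system and using the positivity of $M_\pm$, we get

$$
|F_+(z)|=\frac{|E_1(z)M_-(z-1)+E_2(z)M_-(z)|}{M_+(z)M_-(z-1)+M_+(z-1)M_-(z)}\le\frac{|E_1(z)|}{M_+(z)}+\frac{|E_2(z)|}{M_+(z-1)}.
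$$

Thus $F_+(z)=O((rb)^{-z})$ for every $b\in(0,\bar b)$. By Lemma 4, $f=0$ on $(0,r\bar b)$. The same argument for $F_-$ gives $f=0$ on $(r\underline b,0)$.

So $\phi*\rho$ is a polynomial on $r\mathcal B$. It vanishes near zero, and hence on all of $r\mathcal B$. Let $\rho$ run through an approximate identity, and then let $r\uparrow1$. This gives $\phi=0$ on $\mathcal B$.

*Borel functions.* Suppose the shocks have a density and $\phi$ is Borel with polynomial growth. Translations and dilations act continuously on polynomially weighted $L^1$ spaces. Hence

$$
\Lambda(t,x)=\mathbb E[\phi(x+tg_1)]\quad\text{is continuous on }(0,\infty)\times\mathbb R. \tag{10}
$$

If $\phi$ is valid, so is the continuous function $\phi_\varepsilon(x)=\Lambda(\varepsilon,(1-\varepsilon)x)$, because $(\varepsilon,(1-\varepsilon)s)\in\Delta$ for every $s\in\Delta$. Thus $\phi_\varepsilon$ has the form (3). As $\varepsilon\downarrow0$, $\phi_\varepsilon\to\phi$ locally in $L^1$, and the form (3) is preserved under such limits. Conversely, null sets do not affect validity, since every $B_s$ has a density. ∎

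## Appendix B: Proofs of Corollary 1 and Theorem 2

### B.1 Proof of Corollary 1

Sufficiency follows from Section A.1 by conditioning on $(S,U)$.

For necessity, let $e(u,s)=\mathbb E[\Psi(u,B_s)]$. Designs with $U=0$ give $e(0,s)=0$. For $u>0>u'$, consider the design supported on $(s,u)$ and $(s',u')$, with probabilities chosen so that $\mathbb E[U]=0$. It gives

$$
e(u,s)/u=e(u',s')/u'.
$$

Hence $e(u,s)=\lambda u$ for a single constant $\lambda$. By Lemma 1, $\Psi(u,\cdot)$ is valid for each $u$. Theorem 1 gives it the form (3), and taking expectations shows that the constant in (3) is $\lambda u$. ∎

### B.2 Proof of Theorem 2

Under Assumption 1, $\mathbb E[U\mid B]=\mathbb E[u(S)\mid B]$ with $u(S)=\mathbb E[U\mid S]$. The attainable functions therefore form the linear space

$$
\mathcal A=\{\mathbb E[u(S)\mid B=\cdot\,]:u\text{ bounded},\ \mathbb E[u(S)]=0\}.
$$

Let $\mathcal C$ be the closed subspace described in the theorem. For $q<\infty$, Section A.1 gives $\mathcal A\subset\mathcal C$. For $q=\infty$, the inclusion holds because $(U,B)$ and $(U,-B)$ have the same law.

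By the Hahn–Banach theorem, it remains to show that a continuous linear functional vanishing on $\mathcal A$ also vanishes on $\mathcal C$. Such a functional has the form $\theta\mapsto\mathbb E[\theta(B)\phi(B)]$, with $\phi$ Borel and $|\phi(b)|\le C(1+|b|)^p$. Since it vanishes on $\mathcal A$, the function $e(s)=\mathbb E[\phi(B_s)]$ is almost surely constant under the law of $S$.

Under (P), $e$ is then constant almost everywhere on $\Delta$. Section A.2 gives (3) almost everywhere.

Under (I), $e$ is continuous for the $\ell^1$ distance. Indeed, near a point with $s_k>0$ we have $e(s)=\mathbb E[\Lambda(s_k,B_s-s_kg_k)]$. The function $\Lambda$ is continuous by (10) and has polynomial growth. Moreover,

$$
\|B_s-B_{s'}\|_{L^j}\le\|g_1\|_{L^j}\|s-s'\|_1\quad\text{for every }j\ge1.
$$

Full support now makes $e$ constant on $\Delta$. Theorem 1 gives (3) almost everywhere.

In both cases $B$ has a density concentrated on $\mathcal B$, so (3) holds almost surely at $B$. The functional therefore vanishes on $\mathcal C$. For $q=\infty$, this last step uses the symmetry of the law of $B$. ∎

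## Appendix C: Proof of Theorem 3

Let $\sigma^2$ be the variance of the shocks. Evaluating the infimum at the true $(\beta_1,\mu)$ gives

$$
\frac{D_n}{\sqrt{H_n}}\le\sup_t|w_t\cdot g|,\qquad w_{t,k}=\frac1{n\sqrt{H_n}}\sum_{i=1}^ns_{ik}\,1\{U_i\le t\}.
$$

The vectors $w_t$ take finitely many values. They increase coordinatewise from zero to a vector of length one. Join consecutive values by line segments, and parametrize the resulting path by its squared length, so that $\|w(v)\|^2=v$ for $v\in[0,1]$.

Because the coordinates are nonnegative and nondecreasing, for $v'\le v$ we have

$$
w(v)\cdot w(v')\ge v',\qquad\text{and hence}\qquad\|w(v)-w(v')\|^2\le v-v'. \tag{11}
$$

Put $Z_n(v)=w(v)\cdot g/\sigma$. Independence of the shocks and (11) give

$$
\mathbb E|Z_n(v)-Z_n(v')|^4\le\big(3+\mathbb E[g_1^4]/\sigma^4\big)(v-v')^2.
$$

Since $Z_n(0)=0$, Kolmogorov's criterion makes $(Z_n)$ tight in $C[0,1]$. By (11), the covariance functions are bounded and equicontinuous. Every subsequence therefore has a further subsequence along which both the covariances and the laws converge.

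All weights are at most $\max_k\bar s_k/\sqrt{H_n}$, which tends to zero. By Lyapunov's central limit theorem, the limit $Z$ is a centered Gaussian process. It satisfies

$$
\operatorname{Var}Z(v)=v,\qquad\operatorname{Cov}(Z(v),Z(v'))\ge\min(v,v').
$$

The inequality of Slepian (1962) states that, of two centered Gaussian vectors with equal variances, the one with entrywise larger covariances has the stochastically smaller maximum. Apply it on increasingly fine grids to $Z$ and standard Brownian motion. With $\Phi$ the standard normal distribution function, the reflection principle gives

$$
\mathbb P\Big(\sup_vZ(v)>x\Big)\le2\big(1-\Phi(x)\big)\qquad\text{for }x>0.
$$

The same bound holds for $-Z$. Since the bound is continuous in $x$, the portmanteau theorem yields

$$
\limsup_n\mathbb P\big(D_n\ge x\,\sigma\sqrt{H_n}\big)\le4\big(1-\Phi(x)\big).
$$

Finally, $K_n\ge H_n/\max_k\bar s_k^2\to\infty$, so $\hat\sigma\to\sigma$ in probability. Letting $x\uparrow z_{1-\alpha/4}$ completes the proof. ∎
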